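# On the cost of solving augmented Lagrangian subproblems by descent: the equality-constrained case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fernández and Solodov showed that two Newtonian steps solve the augmented Lagrangian subproblem accurately enough near a solution, when the penalty parameter $\sigma$ equals the optimality residual $r$. We ask how many straight steps are needed if the augmented Lagrangian may not increase along any of them, with arbitrary directions and any small $\sigma$. We consider $m$ smooth equality constraints in $n$ variables, under linear independence, second-order sufficiency and a generic regularity condition. The answer depends on the largest integer $k$ such that the lines having contact of order at least $k$ with the feasible set at the solution span its tangent space. As $r\to0$, the worst-case number of steps stays bounded if and only if $r^{2k-2}/\sigma$ does. Its exact order is $1+(r^{2k-2}/\sigma)^{1/(2k-1)}$ for $\sigma\ge r^{4k-3}$, and generically for all small $\sigma$ unless $n=km+1$. Every $k\ge2$ occurs. A method that searches along such lines attains the upper bound up to an additive logarithm.

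**Keywords** Augmented Lagrangian · Line search · Descent path · Lower complexity bound · Osculating lines

**Mathematics Subject Classification** 90C30 · 90C60 · 65K05

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be infinitely differentiable, with $1\le m<n$, and consider the problem

$$\min\ f(x)\quad\text{s.t. } g(x)=0. \tag{1}$$

Its Lagrangian is $L(x,\mu)=f(x)+\langle\mu,g(x)\rangle$, and the residual of its optimality system is

$$r(x,\mu)=\Big(\Big\|\frac{\partial L}{\partial x}(x,\mu)\Big\|^2+\|g(x)\|^2\Big)^{1/2}. \tag{2}$$

Fix $(\bar x,\bar\mu)$ with $r(\bar x,\bar\mu)=0$. We assume throughout the linear independence constraint qualification (LICQ), $\operatorname{rank}g'(\bar x)=m$, and the second-order sufficient condition (SOSC)

$$\Big\langle\frac{\partial^2L}{\partial x^2}(\bar x,\bar\mu)v,v\Big\rangle>0\quad\forall v\in\mathcal C\setminus\{0\},\qquad \mathcal C=\ker g'(\bar x). \tag{3}$$

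By the inverse function theorem, there are $\beta>0$ and a neighborhood $\mathcal V$ of $(\bar x,\bar\mu)$ on which

$$\|x-\bar x\|+\|\mu-\bar\mu\|\le\beta\,r(x,\mu). \tag{4}$$

The method of Hestenes and Powell [13,15] (see also [1,3]) is based on the augmented Lagrangian

$$\bar L(x,\mu;\sigma)=L(x,\mu)+\frac1{2\sigma}\|g(x)\|^2,\qquad\sigma>0.$$

Let $(x,\mu)$ be the current iterate, $r=r(x,\mu)$, and $\Phi=\bar L(\cdot,\mu;\sigma)$. An inner solver starts at $x$ and minimizes $\Phi$ until it finds $y$ with

$$\|\Phi'(y)\|\le\eta r, \tag{5}$$

where $\eta\ge0$ is small. The next iterate is $(y,\mu+g(y)/\sigma)$. Driving $\sigma$ and $\eta$ to zero yields superlinear convergence [7].

Fernández and Solodov [8] proved that for $\sigma=r$ two linear systems give (5) with $\eta=o(1)$, from every $(x,\mu)$ near the solution. They need only SOSC, and they also treat inequality constraints. Related work on short inner loops includes [2,5,9]. Under LICQ, a bounded number of steps suffices even for $\sigma=r^\theta$ with any fixed $\theta>0$ and $\eta>0$. Indeed, Newton's method for the system $\partial L/\partial x(y,\nu)=0$, $g(y)=\sigma(\nu-\mu)$ converges quadratically, uniformly in small $\sigma$.

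Neither this iteration nor that of [8] looks at the values of $\Phi$, whereas a minimization routine is designed to decrease them. This suggests a question: *for which penalty parameters can the subproblem be solved in a bounded number of steps that go downhill, and how many steps are needed otherwise?* We count the segments of a polygonal path along which $\Phi$ does not increase. The directions are unrestricted, so a lower bound applies to gradient, quasi-Newton, Newton and higher-order methods alike, provided their searches do not pass the first local minimizer on the ray.

This measure of cost was used by Jarre [14]. He proved a lower bound, exponential in the dimension, for descent paths of one particular polynomial, Nesterov's Chebyshev–Rosenbrock function. For penalty and augmented Lagrangian subproblems, complexity analyses such as [10,12,16] give upper bounds for particular inner solvers. Brooks [4] studied curved higher-order steps in a narrow valley, numerically and by heuristically comparing their error with the width of the valley. His measured exponents are close to those in (6) below for $k=2,\dots,5$, although our steps are straight. We know of no earlier matching bounds for the least number of descent steps.

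We show that the order of this number is determined by the geometry of the constraints. Let $k$ be the largest integer for which the directions $v$ with $g(\bar x+tv)=O(t^k)$ span $\mathcal C$, and put

$$\Lambda(r,\sigma)=\Big(\frac{r^{2k-2}}{\sigma}\Big)^{1/(2k-1)}. \tag{6}$$

Under a regularity condition that holds for generic constraints, $O(1+\Lambda)$ segments always suffice, and the worst-case number stays bounded as $r\to0$ exactly when $\Lambda$ does. The order $1+\Lambda$ is sharp for $\sigma\ge r^{4k-3}$. It is sharp for all small $\sigma$ if no line through $\bar x$ has contact of order $k+1$, which is generically the case unless $n=km+1$. For a generic surface in $\mathbb R^3$, for instance, the cost is of order $1+(r^2/\sigma)^{1/3}$ if the Gaussian curvature at $\bar x$ is positive, and $1+(r^4/\sigma)^{1/5}$ if it is negative. The worst case is taken over all nearby $(x,\mu)$ with residual $r$, and its order is attained at feasible $x$.

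Norms are Euclidean, $\Pi_{\mathcal C}$ is the orthogonal projector onto $\mathcal C$, and $J^+=J^\top(JJ^\top)^{-1}$. We write $g^{(j)}(y)[v]^j$ for the $j$-th derivative of $t\mapsto g(y+tv)$ at zero. The positive constants $c$ and $C$ may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $x$, $\mu$, $\sigma$ or the inner iterates.

We shall use the following classical description of the exact solution of the subproblem [1, Proposition 2.4].

**Theorem 1** *Under LICQ and SOSC, for all $\mu$ near $\bar\mu$ and all small $\sigma>0$, the function $\Phi$ has a local minimizer $y^*$ which, together with $\mu^*=\mu+g(y^*)/\sigma$, satisfies*

$$\|y^*-\bar x\|+\|\mu^*-\bar\mu\|\le C\sigma\|\mu-\bar\mu\|. \tag{7}$$

## 2 Descent along osculating lines for the augmented Lagrangian subproblem

A *descent polygon* with $N$ segments is a sequence $y^0,\dots,y^N$ such that each function $t\mapsto\Phi(y^{j-1}+t(y^j-y^{j-1}))$ is nonincreasing on $[0,1]$. Let $N_\eta(x,\mu,\sigma)$ be the least number of segments of a descent polygon from $x$ to a point satisfying (5). The worst-case cost is

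$$\mathcal N_\eta(r,\sigma)=\sup\{N_\eta(x,\mu,\sigma)\mid(x,\mu)\in\mathcal V,\ r(x,\mu)=r\}.$$

For $j\ge2$ define

$$P_j(y,v)=\big(g'(y)v,\dots,g^{(j-1)}(y)[v]^{j-1}\big),\qquad \mathcal C_j=\{v\in\mathbb R^n\mid P_j(\bar x,v)=0\}. \tag{8}$$

Thus $\mathcal C=\mathcal C_2\supset\mathcal C_3\supset\cdots$, and $\mathcal C_j$ consists of the directions of lines with contact of order at least $j$. We call $\mathcal C_j$ *regular* if $\partial P_j/\partial v(\bar x,v)$ is surjective at every $v\in\mathcal C_j\setminus\{0\}$. The cone $\mathcal C_2$ is regular by LICQ, and so is any cone equal to $\{0\}$. The problem has *contact index* $k$ if

$$\operatorname{span}\mathcal C_k=\mathcal C\ne\operatorname{span}\mathcal C_{k+1}.$$

**Proposition 1** *If $(g'(\bar x),\dots,g^{(n)}(\bar x))$ lies outside a certain proper algebraic set, then all the cones $\mathcal C_j$ are regular, and there is a contact index $k$ with $2\le k<1+n/m$. Moreover, $\mathcal C_{k+1}=\{0\}$ unless $n=km+1$.*

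*Proof* For $j=1,\dots,n$, regard the $jm$ components of $P_{j+1}(\bar x,\cdot)$ as forms on $\mathbb C^n$. By Bertini's theorem [11, Theorem II.8.18], outside a proper algebraic set of coefficients their Jacobian has rank $jm$ at every nonzero common zero. By Euler's identity, such a zero lies in the kernel of the Jacobian, so none exists when $jm\ge n$. This proves the first assertion, and the second when $km\ge n$.

Suppose that $km\le n-2$ and $\mathcal C_{k+1}\ne\{0\}$. The $km$ forms define a smooth complex projective complete intersection $X$ of positive dimension. Such a variety is irreducible, and the forms generate its homogeneous ideal [11, Exercise II.8.4]. Near a real point, $X$ is the graph of a holomorphic map that is real on real arguments. Hence a linear form vanishing on $\mathcal C_{k+1}$ vanishes on an open part of $X$, and so on all of $X$. It is then a combination of the generators of degree one, which are the rows of $g'(\bar x)$. Thus $\mathcal C_{k+1}$ spans $\mathcal C$, a contradiction. □

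Take, for example, $n=3$ and $m=1$. If $g''(\bar x)$ is definite on the plane $\mathcal C$, then $\mathcal C_3=\{0\}$ and $k=2$. If it is indefinite, then $\mathcal C_3$ is regular and consists of the two asymptotic lines of the surface. In that case $k=3$ and $\mathcal C_4=\{0\}$, provided $g'''(\bar x)[v]^3\ne0$ for both asymptotic directions $v$.

Every index $k\ge2$ occurs. Let $n=k$, $m=1$, $\bar x=0$, $f(x)=\|x\|^2$ and

$$g(x)=x_k+x_1^k+\sum_{j=2}^{k-1}\prod_{i=0}^{j-1}(x_j-ix_1).$$

Then $\mathcal C_k$ consists of the lines through the points $(1,i_2,\dots,i_{k-1},0)$ with $i_j\in\{0,\dots,j-1\}$. It is regular and spans $\mathcal C$, while $\mathcal C_{k+1}=\{0\}$.

We now describe the method. Suppose that $\mathcal C_k$ is regular and spans $\mathcal C$. Let $d=n-m$ and choose a basis $v_1,\dots,v_d\in\mathcal C_k$ of $\mathcal C$. The implicit function theorem gives smooth maps $v_i(y,w)$, defined near $(\bar x,0)\in\mathbb R^n\times\mathbb R^m$, such that

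$$v_i(\bar x,0)=v_i,\qquad P_k(y,v_i(y,w))=(w,0,\dots,0). \tag{9}$$

Setting $v_{d+i}=-v_i$ and $v_{d+i}(y,w)=-v_i(y,-w)$ extends (9) to $i=1,\dots,2d$. These maps involve only derivatives of $g$ of order less than $k$.

Given $p$ with $\langle\Phi'(y),p\rangle\le0$, a *search along $p$* replaces $y$ by $y+tp$, where $t$ is the smallest nonnegative zero of $\langle\Phi'(y+tp),p\rangle$. This is Curry's rule [6], and it produces a descent segment. Put

$$z(y)=\sigma\,(g'(y)^+)^\top\Phi'(y).$$

A *normal search* is a search along $-g'(y)^+z(y)$.

**Algorithm 1** Given $(x,\mu)$, $\sigma>0$ and $\varepsilon\ge0$, set $y=x$ and $r=r(x,\mu)$.

1. While $\|z(y)\|>\sqrt\sigma\,r$, make a normal search.
2. If $\|\Phi'(y)\|\le\varepsilon$, STOP.
3. Make a normal search.
4. Choose $i\in\{1,\dots,2d\}$ minimizing $\langle\Phi'(y),v_i(y,0)\rangle$, search along $v_i(y,0)$, and go to step 2.

We count only the searches, and not the work of carrying them out or of solving (9).

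## 3 Complexity analysis

We first bound the number of searches in Algorithm 1. We then show that its last phase can be replaced by a bounded number of segments, and finally prove the lower bound. In this section $(x,\mu)\in\mathcal V$ and $r=r(x,\mu)>0$. The numbers $r$, $\sigma$ and, where it appears, $\rho>0$ are assumed sufficiently small.

By (3) and the Finsler–Debreu lemma, there is $a\ge0$ such that $\frac{\partial^2L}{\partial x^2}(\bar x,\bar\mu)+a\,g'(\bar x)^\top g'(\bar x)$ is positive definite. Define $\tau$ by $1/\tau=1/\sigma-a$, so that $\sigma\le\tau\le2\sigma$, and set

$$G(y)=g(y)-g(y^*),\qquad F(y)=L(y,\mu^*)-L(y^*,\mu^*)+\frac a2\|G(y)\|^2.$$

Then $F(y^*)=0$ and $F'(y^*)=0$. Expanding the square in $\Phi$ gives

$$\Delta(y):=\Phi(y)-\Phi(y^*)=F(y)+E(y),\qquad E(y):=\frac1{2\tau}\|G(y)\|^2. \tag{10}$$

By (7) and continuity, $cI\preceq F''\preceq CI$ on a fixed closed ball $U$ centered at $\bar x$. The derivatives of $F$ and $G$ of each fixed order are uniformly bounded there. At a point $y$ we write $e=y-y^*$ and $J=g'(y)$, and we often omit the argument $y$.

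**Proposition 2** *If $U$ is small enough, then for all $y\in U$,*

$$c\big(\|e\|^2+\|G\|^2/\sigma\big)\le\Delta(y)\le C\big(\|e\|^2+\|G\|^2/\sigma\big), \tag{11}$$

$$c\|e\|\le\|\Phi'(y)\|\le C\sqrt{\Delta(y)/\sigma}. \tag{12}$$

*If also $\|e\|^2\le c\sigma$, the segment from $y$ to $y^*$ is a descent segment.*

*Proof* Estimate (11) and the upper bound in (12) follow from (10). Let $p=e+J^+(G-Je)$. Then $p=e+O(\|e\|^2)$ and $Jp=G$, so

$$\langle\Phi',p\rangle=\langle F',p\rangle+\|G\|^2/\tau\ge c\|e\|^2.$$

This gives the lower bound in (12). Finally, $u(t)=G(y^*+te)$ satisfies $tu'(t)=u(t)+O(t^2\|e\|^2)$. Hence, for $0<t\le1$,

$$t\frac{d}{dt}\Delta(y^*+te)\ge ct^2\|e\|^2+\frac{\|u\|^2-Ct^2\|e\|^2\|u\|}{\tau}\ge ct^2\|e\|^2-\frac{Ct^4\|e\|^4}{\sigma}.$$

The right-hand side is nonnegative when $\|e\|^2/\sigma$ is small. □

By (11), a path that starts in $U$ and on which $\Delta\le\rho^2$ cannot reach the boundary of $U$. At all its points,

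$$\|e\|\le C\rho,\qquad\|F'\|\le C\rho,\qquad\|G\|\le2\sqrt\sigma\,\rho. \tag{13}$$

In particular, searches from points of $U$ with small $\Delta$ are well defined.

**Proposition 3** *For $y$ near $\bar x$, the normal search is well defined, and its result $y^+$ satisfies*

$$\|y^+-y\|\le C\|z(y)\|,\qquad\|z(y^+)\|\le C(\sigma+\|z(y)\|)\|z(y)\|. \tag{14}$$

*Proof* We have $z(y)=G(y)+\sigma(J^+)^\top\frac{\partial L}{\partial x}(y,\mu^*)$, and therefore

$$z=G+O(\sigma\|e\|),\qquad z'=J+O(\sigma),\qquad z''=O(1). \tag{15}$$

Assume $z=z(y)\ne0$, and let $p=-J^+z$ and $\psi(t)=\sigma\Phi(y+tp)$. Then $Jp=-z$ and $\psi'(0)=-\|z\|^2$. Since $\sigma\Phi''=J^\top J+O(\sigma+\|G\|)$,

$$\psi''(t)=\|z\|^2\big(1+O(\sigma+\|z\|)\big),\qquad0\le t\le2.$$

Thus the search stops at $t=1+O(\sigma+\|z\|)$. By (15), $z(y+tp)=(1-t)z+O(\sigma\|z\|+\|z\|^2)$, and (14) follows. □

We need three facts about the directions (9). Let $y\in U$ and $\Delta(y)\le\rho^2$. First, for $v=v_i(y,w)$ and $0\le s\le\rho$, Taylor's formula gives $G(y+sv)=G+sw+O(s^k)$ and

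$$\frac d{ds}\Phi(y+sv)=\langle F',v\rangle+O(s)+\frac1\tau\big\langle G+sw+O(s^k),\,w+O(s^{k-1})\big\rangle. \tag{16}$$

Second, $G=g'(\bar x)e+O((\|e\|+\sigma)\|e\|)$ by (7). Using LICQ and (13), and expanding in the basis, we get

$$\|e-\Pi_{\mathcal C}e\|\le C\rho(\sqrt\sigma+\|e\|),\qquad-\Pi_{\mathcal C}e=\sum_{i=1}^{2d}\alpha_iv_i,\quad0\le\alpha_i\le C\|e\|. \tag{17}$$

Third, $\langle F',e\rangle\ge F(y)$ by convexity. If $F(y)\ge\rho^2/4$, then (13) and (17) yield $\langle F',\Pi_{\mathcal C}e\rangle\ge\rho^2/8$. Hence

$$F(y)\ge\rho^2/4\quad\Longrightarrow\quad\min_i\langle F',v_i\rangle\le-c\rho. \tag{18}$$

**Proposition 4** *Let $\mathcal C_k$ be regular and span $\mathcal C$. Within $C(1+\Lambda(r,\sigma))$ searches, Algorithm 1 either stops or reaches $y\in U$ with $\Delta(y)^{k-1}\le\sigma$. For $0<\varepsilon\le1$, it stops after at most*

$$C\Big(\Lambda(r,\sigma)+\log\frac1{\sigma\varepsilon}\Big)$$

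*searches.*

*Proof* Initially $\|z\|\le Cr$. By (14), each search in step 1 at least halves $\|z\|$, and the iterates stay within $Cr$ of $\bar x$. After $k-1$ such searches, (14) gives $\|z\|\le C(\sigma+r^{k-1})r$. Step 1 therefore takes at most

$$C+\log_2(1+r^{k-1}/\sqrt\sigma)\le C(1+\Lambda(r,\sigma))$$

searches. By (11) and (15), it ends with $\Delta\le Cr^2$.

Consider a pass through steps 3 and 4 that starts with $\Delta=\rho^2$ and ends with $\Delta=\rho_+^2$. Write $\Lambda=\Lambda(\rho,\sigma)$. We claim that

$$\rho_+^2\le\rho^2\big(1-c/\max\{1,\Lambda\}\big). \tag{19}$$

Before step 3, $\|z\|\le C\sqrt\sigma\rho$. After it, (14) and (15) give $\|G\|\le C\sigma\rho$. If now $\Delta\le\rho^2/2$, then (19) holds. Otherwise $F\ge\rho^2/4$. Since $v_i(y,0)=v_i+O(\rho+\sigma)$ lies in $\ker J$, it follows from (18) that the direction $v$ chosen in step 4 satisfies $\langle F',v\rangle=\langle\Phi',v\rangle\le-c\rho$. By (16) with $w=0$,

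$$\frac d{ds}\Phi(y+sv)\le-c\rho+C\big(s+\rho s^{k-1}+s^{2k-1}/\sigma\big).$$

This is at most $-c\rho/2$ for $0\le s\le c'\rho/\max\{1,\Lambda\}$, where $c'>0$ is a small constant. The search covers this interval, which proves (19).

By (6) and (19),

$$\Lambda(\rho_+,\sigma)\le\Lambda-c\min\{1,\Lambda\}.$$

So the inequality $\Lambda\le1$, which means $\Delta^{k-1}\le\sigma$, is reached within $C(1+\Lambda(r,\sigma))$ passes. From then on $\Delta$ decreases geometrically, and (12) gives the last assertion. □

The logarithm appears because step 4 is a coordinate search, which in general converges only linearly. To remove it, we first violate the constraints on purpose, so that the penalty term $E$ holds a fixed fraction of $\Delta$. A slight tilt of each later segment then makes $E$ offset the changes in $F$, and all the directions $v_i$ become available for descent.

**Proposition 5** *Let $\mathcal C_k$ be regular and span $\mathcal C$. If $y^0\in U$ and $\Delta(y^0)^{k-1}\le\sigma$, there is a descent polygon from $y^0$ to $y^*$ with at most $C$ segments.*

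*Proof* Assume $y^0\ne y^*$ and let $\rho^2=\Delta(y^0)$, so that $\rho^{k-1}\le\sqrt\sigma$. For any fixed $h\in(0,1)$ we have $\rho+\sqrt\sigma\le h$ once $\sigma$ is small. Let $y\in U$ with $\Delta(y)\le\rho^2$, let $\|w\|\le W\sqrt\sigma$ for a constant $W$, and let $0\le s\le h\rho$. Then $s^{k-1}\le h\sqrt\sigma$ and $v_i(y,w)=v_i+O(\rho+\sqrt\sigma)$. By (13) and (16),

$$\frac d{ds}\Phi(y+sv_i(y,w))=\langle F',v_i\rangle+\frac1\tau\langle G,w\rangle+O(h\rho). \tag{20}$$

The constant here depends on $W$ but not on $h$.

*The first segment.* We find a constant $b>0$ and a point $y^1$, reached by at most one descent segment, with $E(y^1)\ge2b\rho^2$. If $E(y^0)\ge\rho^2/2$, take $y^1=y^0$. Otherwise (18) gives $i$ with $\langle F'(y^0),v_i\rangle\le-c\rho$. Let $\gamma\in(0,1)$ and choose $w$ with $\|w\|=\gamma\sqrt\sigma$ and $\langle G(y^0),w\rangle\ge0$. Put $y^1=y^0+\gamma^2\rho\,v_i(y^0,w)$. By (20) with $W=1$ and $h=\gamma^2$, the derivative along this segment is at most $(-c+C\gamma)\rho$. Also,

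$$\|G(y^1)\|\ge\gamma^2\rho\sqrt\sigma\,(\gamma-C\gamma^2).$$

A small fixed $\gamma$ gives both required properties.

*Compensated moves.* Suppose that $\Delta(y)\le\rho^2$ and $E(y)\ge b\rho^2$. For any $i$, set

$$w=-\tau\big(\langle F',v_i\rangle+\sqrt h\,\rho\big)\frac{G}{\|G\|^2}.$$

Then $\|w\|\le W\sqrt\sigma$ with $W$ independent of $h$. For small $h$, (20) gives

$$-2\sqrt h\,\rho\le\frac d{ds}\Phi(y+sv_i(y,w))\le0,\qquad0\le s\le h\rho. \tag{21}$$

Call the step from $y$ to $y+sv_i(y,w)$ a *move of type $i$ and size $s$*.

*Rounds.* At a point $y$, take the coefficients $\alpha_i$ from (17). Fix an integer $M$, depending only on $h$ and the problem, for which $\alpha_i/M\le h\rho$. A round consists of $M$ sweeps through $i=1,\dots,2d$, with a move of type $i$ and size $\alpha_i/M$ for each $i$.

The sizes in a round sum to at most $C\|e\|$, and each direction differs from $v_i$ by $O(\rho+\sqrt\sigma)$. Hence, by (17), every vertex of the round lies within $Ch\rho$ of the segment $[y,y^*]$, and the last vertex $y^+$ satisfies

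$$\|y^+-y^*\|\le C\rho\big(\sqrt\sigma+\|y-y^*\|\big). \tag{22}$$

Since $F\le F(y)$ on $[y,y^*]$ by convexity, $F\le F(y)+Ch\rho^2$ at all these vertices.

Perform $k-1$ rounds, starting at $y^1$. We check by induction that the moves are defined. If $E\ge b\rho^2$ at all vertices so far, then (21) and the preceding paragraph show that the next vertex satisfies

$$\Delta\ge\Delta(y^1)-C\sqrt h\,\rho^2,\qquad F\le F(y^1)+Ch\rho^2.$$

Thus $E\ge(2b-C\sqrt h)\rho^2$ there. The constant $C$ does not depend on $h$, so a small fixed $h$ closes the induction.

By (22), the last round ends with $\|e\|\le C(\rho\sqrt\sigma+\rho^k)\le C\rho\sqrt\sigma$. By Proposition 2, one more descent segment reaches $y^*$. The total is at most $2+2(k-1)dM$. □

We turn to the lower bound. The next estimate says that $\Phi$ must vary along any segment whose direction is not close to having contact of order $k+1$.

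**Proposition 6** *Fix $k\ge2$. There is $K\ge1$ with the following property. Let $y\in U$ and $\|v\|=1$, and suppose that $\Delta\le\rho^2$ on $[y,y+\ell v]$. If $A=\|P_{k+1}(y,v)\|$ satisfies $A\ge K(\rho+\sigma^{1/(2k)})$, then*

$$\max_{0\le s\le\ell}|\Phi(y+sv)-\Phi(y)|\ge c\,\frac{A^2\ell^{2k}}{\sigma}.$$

*Proof* By equivalence of norms, every scalar or vector polynomial $q(s)=\sum q_is^i$ of degree at most $2k$ satisfies

$$c\max_i\|q_i\|t^i\le\max_{0\le s\le t}\|q(s)\|\le C\max_i\|q_i\|t^i\qquad\forall t>0. \tag{23}$$

Put $u(s)=G(y+sv)$ and

$$\chi(s)=2\tau\Delta(y+sv)=\|u(s)\|^2+2\tau F(y+sv).$$

We first examine $\chi$ on the interval $[0,t]$, where $t=\gamma A$ and $\gamma\in(0,1)$ is a small constant. As $A$ is bounded, we may assume that $t\le1$ and $[y,y+tv]\subset U$. The constants $c$ and $C$ below do not depend on $\gamma$ or $K$.

For $0\le j\le k$ we have $\|u^{(j)}(0)\|\le CA$, and hence $\|u^{(j)}\|\le CA$ on $[0,t]$. In Leibniz's formula for the derivative of $\|u\|^2$ of order $2k+1$, each term contains one such factor. Since also $\tau\le2A$,

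$$|\chi^{(2k+1)}|\le CA\quad\text{on }[0,t]. \tag{24}$$

Applying (23) to the Taylor polynomial of $u$ of degree $k$ gives

$$\max_{[0,t]}\|u\|\ge cAt^k-Ct^{k+1}=(c-C\gamma)At^k.$$

As $F\ge0$, it follows that $\max_{[0,t]}\chi\ge cA^2t^{2k}$ for small $\gamma$. On the other hand, $\chi(0)\le4\sigma\rho^2\le4(A/K)^{2k+2}$.

Let $q(s)=\sum_{i=1}^{2k}q_is^i$ be the Taylor polynomial of $\chi-\chi(0)$. By (24),

$$\max_{[0,t]}|q|\ge cA^2t^{2k}-CAt^{2k+1}-4(A/K)^{2k+2}\ge\tfrac c2A^2t^{2k},$$

if first $\gamma$ is fixed small and then $K$ large. By (23), $|q_i|\ge cA^2t^{2k-i}$ for some $i$.

Now (13) gives $\ell\le C\rho\le CA/K$, which is at most $t$ for large $K$. Thus $|q_i|\ell^i\ge cA^2\ell^{2k}$. Using (23) and (24) on $[0,\ell]$, we obtain

$$\max_{[0,\ell]}|\chi-\chi(0)|\ge cA^2\ell^{2k}-CA\ell^{2k+1}\ge(c-C/K)A^2\ell^{2k}.$$

Take $K$ large and divide by $2\tau$. □

**Proposition 7** *Fix $k\ge2$ and $\kappa>0$. Let $\mathcal C_{k+1}$ be regular, and put $S=\operatorname{span}\mathcal C_{k+1}$. There are $\bar\eta,c>0$ such that, if $0\le\eta\le\bar\eta$ and*

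$$\|g(x)\|\le\sqrt\sigma\,r,\qquad\operatorname{dist}(x-\bar x,S)\ge\kappa r, \tag{25}$$

*then*

$$N_\eta(x,\mu,\sigma)\ge c\big(1+\min\{\Lambda(r,\sigma),1/r\}\big).$$

*If $\mathcal C_{k+1}=\{0\}$, the minimum can be replaced by $\Lambda(r,\sigma)$. The constants and the required smallness of $r$ and $\sigma$ may depend on $\kappa$.*

*Proof* For unit vectors $v$ we have $\operatorname{dist}(v,S)\le C\|P_{k+1}(\bar x,v)\|$. Near the unit vectors of $\mathcal C_{k+1}$ this follows from regularity and the implicit function theorem, and elsewhere from compactness.

By (4), (7), (11) and (25), $\|y^*-\bar x\|\le C\sigma r$ and $\Delta(x)\le\rho^2$, where $\rho=Cr\ge r$. Take a descent polygon from $x$ to a point $y^N$ satisfying (5). By (13), it stays within $Cr$ of $\bar x$. By (12), $\|y^N-\bar x\|\le C(\eta+\sigma)r\le\kappa r/2$ if $\bar\eta$ is small. In particular, $N\ge1$.

Write $y^j-y^{j-1}=\ell_jv^j$ with $\|v^j\|=1$, and let $A_j=\|P_{k+1}(y^{j-1},v^j)\|$. Then

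$$\frac{\kappa r}2\le\operatorname{dist}(x-y^N,S)\le\sum_{j=1}^N\ell_j\operatorname{dist}(v^j,S)\le C\sum_{j=1}^N\ell_j(A_j+r). \tag{26}$$

Let $\mathcal I$ be the set of $j$ with $A_j\ge K(\rho+\sigma^{1/(2k)})$. For these indices $r\le A_j\le C$, so Proposition 6 gives

$$\sum_{j\in\mathcal I}\big(\ell_j(A_j+r)\big)^{2k}\le C\sum_{j\in\mathcal I}A_j^2\ell_j^{2k}\le C\sigma\sum_{j=1}^N\big(\Phi(y^{j-1})-\Phi(y^j)\big)\le C\sigma r^2.$$

By Hölder's inequality, these indices contribute at most $CN^{1-1/(2k)}(\sigma r^2)^{1/(2k)}$ to (26). Every other index contributes at most $Cr(r+\sigma^{1/(2k)})$. Dividing by $r$ and writing $\Lambda=\Lambda(r,\sigma)$, we obtain

$$c\le(N/\Lambda)^{1-1/(2k)}+N\big(r+\sigma^{1/(2k)}\big). \tag{27}$$

Hence $N\ge c\min\{B,\sigma^{-1/(2k)}\}$, where $B=\min\{\Lambda,1/r\}$. If $B\ge1$, then

$$\sigma^{-1}=\Lambda^{2k-1}r^{-(2k-2)}\ge B^{4k-3}\ge B^{2k},$$

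so $N\ge cB$. If $B<1$, the bound $N\ge1$ suffices.

Finally, if $\mathcal C_{k+1}=\{0\}$, the numbers $A_j$ are bounded away from zero. All indices then belong to $\mathcal I$, and the last term in (27) is absent. □

Monotonicity was used in this proof only to bound $\Delta$ on the polygon, and the sum of its oscillations on the segments, by $Cr^2$. The lower bound therefore also holds for nonmonotone polygons along which the total variation of $\Phi$ is $O(r^2)$.

We can now state the main result.

**Theorem 2** *Let LICQ and SOSC hold at $(\bar x,\bar\mu)$. Suppose that problem (1) has contact index $k$, and that $\mathcal C_k$ and $\mathcal C_{k+1}$ are regular. Then there are $c,C>0$ such that, for all sufficiently small $r>0$, $\sigma>0$ and $\eta\ge0$,*

$$c\big(1+\min\{\Lambda(r,\sigma),1/r\}\big)\le\mathcal N_\eta(r,\sigma)\le C\big(1+\Lambda(r,\sigma)\big).$$

*In particular, along any sequence of such parameters with $r\to0$, the cost $\mathcal N_\eta(r,\sigma)$ is bounded if and only if $r^{2k-2}/\sigma$ is bounded.*

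*If either $\sigma\ge r^{4k-3}$ or $\mathcal C_{k+1}=\{0\}$, then*

$$c\le\frac{\mathcal N_\eta(r,\sigma)}{1+(r^{2k-2}/\sigma)^{1/(2k-1)}}\le C.$$

*Proof* Run Algorithm 1 with $\varepsilon=0$. By (12), it can stop only at $y^*$. Propositions 4 and 5 thus give a descent polygon from $x$ to $y^*$ with at most $C(1+\Lambda(r,\sigma))$ segments. Since $y^*$ satisfies (5) for every $\eta\ge0$, the upper bound follows.

For the lower bounds, choose $v\in\mathcal C\setminus\operatorname{span}\mathcal C_{k+1}$. By LICQ, there is a smooth feasible curve $x(t)=\bar x+tv+O(t^2)$. The residual $r(x(t),\bar\mu)$ is continuous, and lies between $ct$ and $Ct$ for small $t\ge0$ by (4) and Lipschitz continuity. It therefore takes every small positive value. The pairs $(x(t),\bar\mu)$ satisfy (25) with a fixed $\kappa>0$ and every $\sigma$, so Proposition 7 applies. It remains to note that $\Lambda(r,\sigma)\le1/r$ exactly when $\sigma\ge r^{4k-3}$. □

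## 4 Concluding Remarks

For generic smooth equality constraints, under LICQ and SOSC, a bounded number of descent steps solves every nearby subproblem precisely when $\sigma$ is at least of order $r^{2k-2}$. This range always includes the choice $\sigma=r$ of [8], and its extent does not depend on the objective function.

The polygon of Proposition 5 is built using $y^*$, so it describes the best possible path. The bound proved for Algorithm 1, which does not know $y^*$, has an additional logarithm. The lower bound concerns the nearly feasible starting points (25), and we do not claim that later iterates of an outer run are of this kind.

The results do not carry over unchanged to inequalities or to degenerate constraints. For a convex program with inequality constraints the augmented Lagrangian is convex, and one segment reaches any minimizer. Without a constraint qualification there may be no descent path to the solution. An example is $\min x^2$ subject to $e^{-1/x^2}\sin(1/x)=0$, with $\mu=0$, a feasible starting point $x\ne0$, and $\sigma$ small enough.

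One generic case remains open: $n=km+1$, $\mathcal C_{k+1}\ne\{0\}$ and $\sigma\ll r^{4k-3}$. The lines of contact order $k+1$ then fail to span the tangent space, but the Lie brackets of their direction fields may span it, and this might lower the cost.
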